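# On the least loss in bounding tensor spectral and nuclear p-norms via partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a real tensor of order $d\ge2$ is partitioned into $m$ subtensors, the bounds of Chen and Li (Comput Optim Appl 75:609–628, 2020) show that its spectral $p$-norm is within a factor $m^{1-1/p}$ of the largest spectral $p$-norm of a subtensor. The same factor relates its nuclear $p$-norm to the sum of those of the subtensors. We ask how small this factor can be for a partition into $m$ subtensors, when the dimensions are free and the factor must hold for all tensors. We determine the answer for all $d\ge2$ and $1<p<\infty$, up to constants depending on $d$ and $p$. For $p=2$ it is $(\log m)^{1/(2d-3)}$. In general, for $p\le d$ it is a power of $\log m$ or of $\log m/\log\log m$, with an exponent computed from a linear recurrence. The lower bound holds for arbitrary partitions and is attained by partitions with consecutive indices. Regular partitions attain it if and only if $d=2$ or $p\ge d$.

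**Keywords** Tensor norm bound · Spectral norm · Nuclear norm · Tensor partition · Stabbing number

**Mathematics Subject Classification** 15A60 · 15A69 · 05D05

## 1 Introduction

For $\mathcal T\in\mathbb R^{n_1\times\dots\times n_d}$ and $1<p,q<\infty$ with $\frac1p+\frac1q=1$, the spectral $p$-norm and its dual, the nuclear $p$-norm, are
$$
\|\mathcal T\|_{p_\sigma}=\max_{\|\mathbf x^1\|_p=\dots=\|\mathbf x^d\|_p=1}\langle\mathcal T,\mathbf x^1\otimes\dots\otimes\mathbf x^d\rangle,
\qquad
\|\mathcal T\|_{p_*}=\max_{\|\mathcal X\|_{p_\sigma}\le1}\langle\mathcal T,\mathcal X\rangle .
$$
Both are NP-hard to compute already for $d=3$ and $p=2$ [3, 5]. They are therefore often estimated from simpler objects, such as unfoldings [12] or subtensors.

Li [8] studied three increasingly general ways of dividing a tensor: modal partitions, regular partitions and tensor partitions. Chen and Li [2] added a fourth, arbitrary partitions, and proved that every arbitrary partition $\{\mathcal T_1,\dots,\mathcal T_m\}$ of $\mathcal T$ satisfies
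$$
\max_j\|\mathcal T_j\|_{p_\sigma}\le\|\mathcal T\|_{p_\sigma}\le\Big(\sum_j\|\mathcal T_j\|_{p_\sigma}^q\Big)^{1/q},
\qquad
\Big(\sum_j\|\mathcal T_j\|_{p_*}^p\Big)^{1/p}\le\|\mathcal T\|_{p_*}\le\sum_j\|\mathcal T_j\|_{p_*}.
$$
This settled a conjecture of [8], of which Kong [6] gave another proof. Li and Zhao [9] refined the spectral upper bound for block tensors. Guan, Jiang and Li [4] found a large class of tensors attaining the nuclear upper bound.

The inequalities of [2] give
$$
\max_j\|\mathcal T_j\|_{p_\sigma}\le\|\mathcal T\|_{p_\sigma}\le C\max_j\|\mathcal T_j\|_{p_\sigma},
\qquad
\frac1C\sum_j\|\mathcal T_j\|_{p_*}\le\|\mathcal T\|_{p_*}\le\sum_j\|\mathcal T_j\|_{p_*}
\tag{1}
$$
with $C=m^{1/q}$. For a given partition of the index set, we call the least $C$ valid for all $\mathcal T$ its *loss*. Modal partitions lose exactly $m^{1/q}$, but other partitions can do much better. For $d=p=2$, dyadic subdivision along the diagonal loses only $O(\log m)$, by the argument familiar from the theory of triangular truncation [7].

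This paper determines the order of the least loss among all partitions with $m$ members, for every fixed $d\ge2$ and $1<p<\infty$ and with no restriction on the dimensions. For example, there are partitions of order three such that
$$
\|\mathcal T\|_{2_*}\le\sum_{j=1}^m\|\mathcal T_j\|_{2_*}\le O\big((\log m)^{1/3}\big)\,\|\mathcal T\|_{2_*}\quad\text{for all }\mathcal T,
$$
and no partitions achieve a smaller order. The best regular partitions lose $(\log m)^{1/2}$ in this case.

The closest earlier work we know of is geometric. Tóth [10] proved that in every subdivision of $\mathbb R^d$ into $m$ axis-parallel boxes, some axis-parallel line meets $\Omega((\log m)^{1/(d-1)})$ boxes, and that this is best possible. He also treated flats of higher dimension. His theorem on lines implies that a partition with consecutive indices loses $\Omega((\log m)^{1/(q(d-1))})$. We show that this is the true order for $p<2$, even among arbitrary partitions, and that it is too small for every $p\ge2$. The reason is that the loss depends on all product measures on the index set, including those spread over several modes and several scales at once.

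Section 2 collects the definitions and some elementary estimates. Section 3 contains the main theorem, which covers $p\le d$. Section 4 treats $p>d$ and compares the four classes of partitions.

## 2 Preparation

Throughout, $d\ge2$ and $1<p<\infty$ are fixed, $q=p/(p-1)$, and $[n]=\{1,\dots,n\}$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on $d$ and $p$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

### 2.1 Partitions and their loss

Let $\mathbb I^1,\dots,\mathbb I^d$ be finite ordered index sets. A *box* is a nonempty set $B=B^1\times\dots\times B^d$ with *sides* $B^k\subset\mathbb I^k$, and $\mathcal T(B)$ is the corresponding subtensor. A *$k$-slice* is obtained by fixing all but $k$ of the indices. A *fiber* is a $1$-slice.

**Definition 2.1** [2, 8] An *arbitrary partition* is a partition $\mathbb P$ of $\mathbb I^1\times\dots\times\mathbb I^d$ into boxes, called its members. It is

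- a *tensor partition* if all sides of all members are intervals;
- a *regular partition* if it arises from the whole index set by repeatedly cutting one member in two, each cut dividing one side into two intervals;
- a *modal partition* if it is a product of partitions of the sets $\mathbb I^k$ into intervals.

**Definition 2.2** The *loss* $\Gamma_p(\mathbb P)$ is the least $C$ such that $\|\mathcal T\|_{p_\sigma}\le C\max_{B\in\mathbb P}\|\mathcal T(B)\|_{p_\sigma}$ for all $\mathcal T$. The *least loss* $\gamma_{d,p}(m)$ is the infimum of $\Gamma_p(\mathbb P)$ over all index sets of order $d$ and all their arbitrary partitions with $m$ members.

The following reformulation is implicit in the proof of [2, Theorem 3.1].

**Lemma 2.3** *The loss is also the least $C$ such that $\sum_{B}\|\mathcal T(B)\|_{p_*}\le C\|\mathcal T\|_{p_*}$ for all $\mathcal T$. Moreover,*
$$
\Gamma_p(\mathbb P)=\max_{\mu_1,\dots,\mu_d}\ \sum_{B\in\mathbb P}\prod_{k=1}^d\mu_k(B^k)^{1/p},
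\tag{2}
$$
*where $\mu_k$ ranges over the probability measures on $\mathbb I^k$.*

*Proof* The first statement holds because the norms $\max_B\|\mathcal T(B)\|_{p_\sigma}$ and $\sum_B\|\mathcal T(B)\|_{p_*}$ are dual. For vectors with $\|\mathbf x^k\|_p=1$, put $\mu_k(i)=|x^k_i|^p$. Then
$$
\langle\mathcal T,\mathbf x^1\otimes\dots\otimes\mathbf x^d\rangle\le\sum_B\|\mathcal T(B)\|_{p_\sigma}\prod_k\mu_k(B^k)^{1/p}.
$$
Equality holds, with all subtensor norms equal to one, if $\mathcal T(B)=\mathbf z_B^1\otimes\dots\otimes\mathbf z_B^d$, where $\|\mathbf z_B^k\|_q=1$ and $\langle\mathbf z_B^k,\mathbf x^k(B^k)\rangle=\|\mathbf x^k(B^k)\|_p$. □

By (2), restricting a partition to a box does not increase its loss. Splitting each member into at most $c$ boxes multiplies the loss by at most $c$.

**Lemma 2.4** *Let $\Gamma=\Gamma_p(\mathbb P)$. A box $Y$ meets at most $\Gamma\prod_k|Y^k|^{1/p}$ members. A $k$-slice with $k<p$ meets at most $\Gamma^{p/(p-k)}$ members. In particular, a fiber meets at most $\Gamma^q$ members.*

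*Proof* For the first statement, take $\mu_k$ uniform on $Y^k$ in (2). If a $k$-slice meets $K$ members, choose a point of the slice in each of them, and let $Y$ be the smallest box containing these points. Then $K\le\Gamma K^{k/p}$. □

**Lemma 2.5** *If a tensor partition $\mathbb P$ has at least $m$ members, then some tensor partition of the same order has exactly $m$ members and loss at most $2\Gamma_p(\mathbb P)$. The same holds for regular partitions.*

*Proof* As long as there are more than $m$ members, cut the index set in two and restrict to a part that meets at least half of them. This ends with $m'$ members, where $m/2<m'\le m$. Replace each mode-1 index by two adjacent copies, which does not change (2). Then cut $m-m'$ members in two. All these operations preserve both classes. □

### 2.2 The exponents

Put $r=\lceil p\rceil-1$, so that $1\le r<p\le r+1$, and put $\beta(c)=\min\{1,c/p\}$. Define $e_j=0$ for $j\le0$ and
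$$
(p-1)e_j=p+\sum_{i=1}^{r-1}e_{j-i}+(p-r)e_{j-r}\qquad(j\ge1).
\tag{3}
$$
Write $\rho_j=e_j-e_{j-1}$.

**Lemma 2.6** *For $j\ge1$ we have $\rho_j>0$ and*
$$
\sum_{i=1}^j\rho_i\big(1-\beta(j-i+1)\big)=1.
\tag{4}
$$
*If $p\le2$ then $e_j=jq$, and if $j\le p$ then $e_j=q^j$. For an integer $p$, the inequality $\rho_j\ge1$ holds exactly when $j=1$, or $p=2$, or $p=3$ and $j$ is odd.*

*Proof* We have $\rho_1=q$. Taking differences in (3) gives
$$
(p-1)\rho_j=\sum_{i=1}^{r-1}\rho_{j-i}+(p-r)\rho_{j-r}\qquad(j\ge2).
$$
This shows that $\rho_j>0$, and that $\rho_j=q$ when $p\le2$. The left side of (4) equals $p^{-1}\sum_{c=1}^r(p-c)(e_{j-c+1}-e_{j-c})$, which is $1$ by (3). For $j\le p$, equation (3) reads $(p-1)e_j=p+\sum_{i<j}e_i$, so $e_j=q^j$.

For $p=3$ the recurrence gives $\rho_j=1-(-1/2)^j$. For an integer $p\ge4$ and $2\le j\le p$, we have $\rho_j=q^{j-1}/(p-1)<1$, since $q^{p-1}<3$. Each later $\rho_j$ is the average of its $p-1$ predecessors, and so is also less than $1$. □

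### 2.3 Measures on words

Our examples are indexed by words. For a probability measure $\nu$ on a finite set, let
$$
\delta(\nu)=1-\max_z\nu(z).
$$
Let $\Omega$ be a finite alphabet and $\nu$ a strictly positive probability measure on $\Omega^R$. For a word $u$ of length $|u|\le R$, let $[u]\subset\Omega^R$ be the set of words with prefix $u$. If $|u|<R$, let $\nu_u(a)=\nu[ua]/\nu[u]$ be the conditional law of the next letter. We use the convention $0^0=1$.

**Lemma 2.7** *Let $b\ge0$, $c\ge1$ and $g$ be integers with $p\le g\le d$, and let $\delta=\delta(\nu)$. Then*
$$
\sum_{|u|<R}(1-\nu[u])^{b/p}\,\nu[u]^{g/p}\,\delta(\nu_u)^{\beta(c)}
\ \lesssim\ R^{1-\beta(c)}\delta^{\beta(b+c)}+
\begin{cases}R\delta& g=p,\\ 0& g>p.\end{cases}
$$

*Proof* Write $\beta=\beta(c)$, $\alpha=g/p\ge1$ and $\delta_u=\delta(\nu_u)$. Choose $z\in\Omega^R$ with $\nu(z)=1-\delta$.

Consider first the $R$ proper prefixes $u$ of $z$. Each has $1-\nu[u]\le\delta$. If $u'$ is the next longer prefix, then $\nu[u]\delta_u\le\nu[u]-\nu[u']$, and these differences sum to $\delta$. By Hölder's inequality, the prefixes contribute at most
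$$
\delta^{b/p}\sum_u(\nu[u]\delta_u)^\beta\le R^{1-\beta}\delta^{b/p+\beta}\le R^{1-\beta}\delta^{\beta(b+c)}.
$$

Let $U$ be the set of the other words of length less than $R$. The sets $[u]$ with $u\in U$ of a given length are disjoint and avoid $z$. Hence $\sum_U\nu[u]^\alpha\le R\delta$, which settles the case $g=p$. If $g>p$, then
$$
\nu[u]^\alpha-\sum_a\nu[ua]^\alpha\ge\nu[u]^\alpha\big(1-(1-\delta_u)^{\alpha-1}\big)\ge\min\{1,\alpha-1\}\,\nu[u]^\alpha\delta_u .
$$
Summed over $U$, the left side telescopes to at most the sum of $\nu[u]^\alpha$ over the prefix-minimal words of $U$, which is at most $\delta$. Thus $\sum_U\nu[u]^\alpha\delta_u\lesssim\delta$. Hölder's inequality now gives
$$
\sum_U\nu[u]^\alpha\delta_u^\beta\lesssim\delta^\beta(R\delta)^{1-\beta}\le R^{1-\beta}\delta^{\beta(b+c)}. \qquad\square
$$

## 3 Bounds of the least loss

We can now state the main result. The simpler range $p>d$ is covered by Theorem 4.2.

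**Theorem 3.1** *Let $d\ge2$, $1<p\le d$ and $m\ge16$, and let $r$ and $e_j$ be as in (3).*

*(i) If $p<2$, then*
$$\gamma_{d,p}(m)\asymp(\log m)^{1/(q(d-1))}.$$

*(ii) If $p=2$, or $p=d$, or $p=3$ and $d$ is odd, then*
$$\gamma_{d,p}(m)\asymp(\log m)^{1/(e_{d-p}+1)}.$$

*(iii) In all other cases,*
$$\gamma_{d,p}(m)\asymp\Big(\frac{\log m}{\log\log m}\Big)^{1/e_{d-r}}.$$

*In each case the order is attained by tensor partitions.*

*Proof* Steps 1–3 establish the lower bounds. There, $\mathbb P$ is an arbitrary partition with $m$ members and $\Gamma=\Gamma_p(\mathbb P)\ge1$. Steps 4–6 construct the matching examples.

**Step 1. The case where $p$ equals the order.** We show that every partition $\mathbb P'$ of order $k\ge2$ satisfies
$$
\log|\mathbb P'|\le C_k\,\Gamma_k(\mathbb P'),
\tag{5}
$$
where $C_k$ depends only on $k$. To keep the notation, take $\mathbb P'=\mathbb P$ and $p=d$ in this step. The proof adapts the random colouring argument for set-pair inequalities such as Tuza's [11].

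We first choose weights. By (2), for small $\varepsilon>0$ the function
$$
F(\mu_1,\dots,\mu_d)=\sum_B\prod_l(\mu_l(B^l)+\varepsilon)^{1/d}
$$
is at most $2\Gamma$ on probability measures. At a maximizer, put
$$
w_B^k=\frac{\prod_l(\mu_l(B^l)+\varepsilon)^{1/d}}{\mu_k(B^k)+\varepsilon}.
$$
Then $\prod_kw_B^k=1$. Moving $\mu_k$ towards the point mass at $i\in\mathbb I^k$ cannot increase $F$. Differentiating in this direction gives
$$
\sum_{B:\,i\in B^k}w_B^k\le\sum_Bw_B^k\mu_k(B^k)\le2\Gamma .
\tag{6}
$$

Colour the members independently, giving $B$ the colour $k\in[d]$ with probability proportional to $w_B^k$. Fix a point $x(B)$ in each member $B$. Let $E_B$ be the event that, for every $k$, no member $Q\ne B$ with $x_k(B)\in Q^k$ has colour $k$.

For $Q\ne B$, the set $J=\{k:x_k(B)\in Q^k\}$ is a proper subset of $[d]$. Put $\omega=\sum_{k\in J}w_Q^k$ and $\omega'=\sum_{k\notin J}w_Q^k$. The colour of $Q$ avoids $J$ with probability $(1+\omega/\omega')^{-1}$. If $\omega'\ge1$, then $\omega/\omega'\le\omega$. If $\omega'<1$, then $1=\prod_kw_Q^k\le\omega^{|J|}\omega'$, so $\omega>1$ and $\omega/\omega'\le\omega^d$. In both cases the probability is at least $(1+\omega)^{-d}\ge\exp(-d\omega)$. By (6), the numbers $\omega$ sum over $Q$ to at most $2d\Gamma$. Therefore
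$$
\Pr(E_B)\ge\exp(-2d^2\Gamma).
$$

Next we show that few of these events can occur together. Fix a colouring. Let $Z^l$ be the set of mode-$l$ indices that lie in the $l$th side of no member of colour $l$, and fix $z_l\in Z^l$ whenever $Z^l\ne\emptyset$. Suppose that $E_B$ occurs and $B$ has colour $k$. Then $x_l(B)\in Z^l$ for all $l\ne k$, so these $z_l$ exist. Consider the member containing
$$
(z_1,\dots,z_{k-1},x_k(B),z_{k+1},\dots,z_d).
$$
It cannot have a colour $l\ne k$. It therefore has colour $k$, and $E_B$ forces it to be $B$. Hence all such $B$ of colour $k$ meet one fiber.

By Lemma 2.4, at most $d\Gamma^q\le d\Gamma^2$ of the events occur. Taking expectations gives $m\le d\Gamma^2\exp(2d^2\Gamma)$, which proves (5).

**Step 2. Reduction to slices.** Let $0\le h<d$. Suppose that every slice obtained by fixing the first $h$ indices meets at most $K$ members. We show that
$$
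\log m\lesssim\Gamma^{e_h}(1+\log K).
\tag{7}
$$
This is trivial for $h=0$, so let $h\ge1$. We identify the member containing an unknown point $y$ by a short sequence of questions, in the spirit of the passage from partitions to protocols in [1].

For $v\in\mathbb I^1\times\dots\times\mathbb I^j$, let $B_v$ be the member containing $(v,y_{j+1},\dots,y_d)$. We keep global lists $\mathbb L_1,\dots,\mathbb L_h$, initially empty. The call $\mathrm{Find}(v)$ has *depth* $j$. If $j=h$, it asks for $B_v$ and returns it. If $j<h$, it repeats the following.

- (a) Let $\mathbb A$ be the set of $B\in\mathbb L_{j+1}$ with $v\in B^1\times\dots\times B^j$.
- (b) Ask whether $y_{j+1}\in B^{j+1}$ for some $B\in\mathbb A$. If so, ask for this $B$ and return it.
- (c) Otherwise, let $x$ be the least index in $\mathbb I^{j+1}\setminus\bigcup_{B\in\mathbb A}B^{j+1}$. Call $\mathrm{Find}(v,x)$ and append the result to $\mathbb L_{j+1}$.

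We start with the empty tuple. By downward induction on the depth, each call $\mathrm{Find}(v)$ terminates and returns $B_v$. Indeed, every $B\in\mathbb L_{j+1}$ has $y_k\in B^k$ for $k>j+1$, so a member returned in (b) is $B_v$. Each execution of (c) covers a new index $x$, so the loop ends.

We need two further properties. First, all members of $\mathbb A$ meet the fiber $\{v\}\times\mathbb I^{j+1}\times\{(y_{j+2},\dots,y_d)\}$, so $|\mathbb A|\le\Gamma^q$. Second, the member appended in (c) is not yet in $\mathbb L_{j+1}$, since otherwise it would belong to $\mathbb A$ and cover $x$. Thus *distinct calls of the same depth return distinct members*.

Let $M_j\ge1$ be the number of calls of depth $j$, and put $M_j=1$ for $j\le0$. We claim that $M_j\le\Gamma^{e_j}$. Fix $1\le j\le h$ and let $j_0=\max\{0,j-r\}$. For a call $v$ of depth $j_0$, let $M_i(v)$ count the calls of depth $i$ made during it, and let $Y^i$ be the set of last entries of their arguments. If $M_j(v)>0$, the box
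$$
\{v\}\times Y^{j_0+1}\times\dots\times Y^j\times\{(y_{j+1},\dots,y_d)\}
$$
meets at least $M_j(v)$ members, and $|Y^i|\le M_i(v)$. Lemma 2.4 gives
$$
M_j(v)\le\Gamma\prod_{i=j_0+1}^jM_i(v)^{1/p},
$$
which also holds if $M_j(v)=0$. Sum over $v$. Since $j-j_0<p$, Hölder's inequality yields
$$
M_j\le\Gamma\,M_{j_0}^{1-(j-j_0)/p}\prod_{i=j_0+1}^jM_i^{1/p},
\qquad\text{that is,}\qquad
M_j^{p-1}\le\Gamma^pM_{j-r}^{p-r}\prod_{i=1}^{r-1}M_{j-i}.
$$
The claim follows from (3) by induction.

The yes/no question in (b) is asked $M_j+M_{j+1}$ times at depth $j$. So all the answers can be recorded in at most
$$
\sum_{j=0}^{h-1}\big(M_j+M_{j+1}+M_j\lceil q\log_2\Gamma\rceil\big)+M_h\lceil\log_2K\rceil
\lesssim\Gamma^{e_h}(1+\log K)
$$
bits, where we used $e_j<e_h$ for $j<h$. Given $\mathbb P$ and this record, one can replay the procedure without knowing $y$ and recover the member containing $y$. There are therefore at least $m$ different records, and (7) follows.

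**Step 3. The lower bounds.** In case (i), take $h=d-2$. Let $\mathbb P'$ be the restriction of $\mathbb P$ to a $2$-slice. Each of its rows and columns meets at most $\Gamma^q$ members, so $\sum_{B\in\mathbb P'}\mu_k(B^k)\le\Gamma^q$ in both modes. The Cauchy–Schwarz inequality gives $\Gamma_2(\mathbb P')\le\Gamma^q$. By (5) we may take $\log K\lesssim\Gamma^q$, and (7) gives $\log m\lesssim\Gamma^{q(d-1)}$.

In case (ii), take $h=d-p$. Applying (5) to the $p$-slices gives $\log K\lesssim\Gamma$. Hence $\log m\lesssim\Gamma^{e_{d-p}+1}$.

In case (iii), take $h=d-r$. Lemma 2.4 allows $K=\Gamma^{p/(p-r)}$. Hence $\log m\lesssim\Gamma^{e_{d-r}}(1+\log\Gamma)$.

Solving these inequalities for $\Gamma$ gives the three lower bounds.

**Step 4. The construction.** Put $s=d-r\ge1$. Given integers $N\ge2$ and $R_1,\dots,R_s\ge1$, define
$$
\Omega_s=[N],\qquad\Omega_{j-1}=\Omega_j^{R_j}\quad(j=s,\dots,1),
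$$
each ordered lexicographically. Every mode will be indexed by $\Omega_0$, and
$$
\log|\Omega_0|=R_1\cdots R_s\log N.
\tag{8}
$$

Let $W_j(n,t)$ be the set of tuples in $\Omega_j^n$ in which no value occurs $t$ or more times. In particular, $W_0(d,d)$ is the complement of the diagonal. Call $(n,t)$ *$j$-admissible* if
$$
d-j+1\le t\le n\le d\quad\text{and}\quad n<2t .
$$
For $j$-admissible pairs we define partitions into boxes, $\mathbb Q_j(n,t)$ of $W_j(n,t)$ and $\mathbb P_j(n,t)$ of $W_{j-1}(n,t)$. To begin, let $\mathbb P_{s+1}(n,t)$ be the partition of $W_s(n,t)$ into single points. Then proceed for $j=s,\dots,1$ as follows.

*Definition of $\mathbb Q_j(n,t)$.* If $n\ge2(t-1)$, let $\mathbb Q_j(n,t)=\mathbb P_{j+1}(n,t)$.

If $n<2(t-1)$, let $\mathbb Q_j(n,t)$ consist of $\mathbb P_{j+1}(n,t-1)$ and the *majority boxes*. There is one majority box for each $a\in\Omega_j$ and each $H\subset[n]$ with $|H|=t-1$. Its $k$th side is $\{a\}$ for $k\in H$, and $\Omega_j\setminus\{a\}$ otherwise. Since $t-1>n/2$, these boxes partition $W_j(n,t)\setminus W_j(n,t-1)$.

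In both cases the pair passed to $\mathbb P_{j+1}$ is $(j+1)$-admissible.

*Definition of $\mathbb P_j(n,t)$.* Take a word $u$ over $\Omega_j$ with $|u|<R_j$, a set $G\subset[n]$ of size $g\ge t$, and a member $Q$ of $\mathbb Q_j(g,t)$, with its sides labelled in order by $G$. Form the product whose $k$th side is
$$
\bigcup_{a\in Q^k}[ua]\quad(k\in G),\qquad\qquad\Omega_{j-1}\setminus[u]\quad(k\notin G).
\tag{9}
$$
The nonempty products of this form are the members of $\mathbb P_j(n,t)$.

We check that they partition $W_{j-1}(n,t)$. For $x\in\Omega_{j-1}^n$, the words that are prefixes of at least $t$ coordinates form a chain, because $2t>n$. Let $u$ be the longest, and let $G$ be the set of coordinates with prefix $u$. Then $x\in W_{j-1}(n,t)$ exactly when $|u|<R_j$. In that case the next letters of the coordinates in $G$ form a point of $W_j(g,t)$, which lies in a unique $Q$. The set (9) consists precisely of the points $x$ that produce the triple $(u,G,Q)$.

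Finally, let $\mathbb P$ consist of $\mathbb P_1(d,d)$ and the diagonal points of $\Omega_0^d$. It has at least $|\Omega_0|$ members. By induction, every side in the construction is a union of at most two intervals. Splitting each member into at most $2^d$ boxes therefore gives a tensor partition.

**Step 5. The loss of the construction.** Assume that
$$
N=2,\qquad\text{or}\qquad p>2\ \text{ and }\ N^d\le R_s^{1/p}.
\tag{10}
$$
Put $D=N^dR_s$ if $p$ is an integer, and $D=0$ otherwise. Also put
$$
A_{j,l}=\prod_{i=j}^lR_i^{\,1-\beta(l-i+1)},\qquad A_{j+1,j}=1 .
$$
For a family $\mathbb F$ of boxes, let $\Phi(\mathbb F,\nu)=\sum_{B\in\mathbb F}\prod_k\nu(B^k)^{1/p}$. We claim that for $1\le j\le s$, every $j$-admissible $(n,t)$ and every strictly positive probability measure $\nu$ on $\Omega_{j-1}$,
$$
\Phi(\mathbb P_j(n,t),\nu)\lesssim\sum_{l=j}^sA_{j,l}\,\delta(\nu)^{\beta(n-t+l-j+1)}+D\,\delta(\nu).
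\tag{11}
$$
The proof is by downward induction on $j$. It rests on the identity
$$
\Phi(\mathbb P_j(n,t),\nu)=\sum_{g=t}^n\binom ng\sum_{|u|<R_j}(1-\nu[u])^{(n-g)/p}\,\nu[u]^{g/p}\,\Phi(\mathbb Q_j(g,t),\nu_u),
\tag{12}
$$
which follows from (9). Write $\delta=\delta(\nu)$ and $\delta_u=\delta(\nu_u)$, and let $a_u$ be a letter of largest $\nu_u$-measure. A side that omits $a_u$ has $\nu_u$-measure at most $\delta_u$.

*The case $j=s$.* Here $g\ge t\ge r+1\ge p$, and (11) asks for the bound $R_s^{1-1/p}\delta^{\beta(n-t+1)}+D\delta$.

The partition $\mathbb Q_s(g,t)$ has at most $N^d$ members. Each lies in $W_s(g,t)$, so at most $t-1$ of its sides contain $a_u$. Hence
$$
\Phi(\mathbb Q_s(g,t),\nu_u)\le N^d\delta_u^{\beta(g-t+1)}.
\tag{13}
$$
If $N=2$, insert (13) in (12) and apply Lemma 2.7 with $b=n-g$ and $c=g-t+1$. This gives (11).

Now assume the second alternative in (10). The same argument handles the terms with $g>t$, because then $c\ge2$ and $N^dR_s^{1-2/p}\le R_s^{1-1/p}$. If $g=t$, then $t\ge3$ gives $g<2(t-1)$. A member with $t-1$ sides containing $a_u$ meets one of the $t$ majority boxes of $a_u$, and so equals it. Every other member has two sides omitting $a_u$. Thus
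$$
\Phi(\mathbb Q_s(t,t),\nu_u)\le t\,\delta_u^{1/p}+N^d\delta_u^{2/p}.
$$
Lemma 2.7 with $b=n-t$ and $c=1,2$ again gives (11).

*The case $j<s$.* Here $t-1\ge r+1\ge p$, so $g>p$ in (12). We first show that
$$
\Phi(\mathbb Q_j(g,t),\nu_u)\lesssim\sum_{l=j}^sA_{j+1,l}\,\delta_u^{\beta(g-t+l-j+1)}+D\delta_u .
\tag{14}
$$
If $g<2(t-1)$, the induction hypothesis for $\mathbb P_{j+1}(g,t-1)$ supplies the terms with $l>j$ and the term $D\delta_u$. The majority boxes contribute
$$
\binom g{t-1}\sum_a\nu_u(a)^{(t-1)/p}(1-\nu_u(a))^{(g-t+1)/p}
\lesssim\delta_u^{(g-t+1)/p}+\sum_{a\ne a_u}\nu_u(a)\le2\,\delta_u^{\beta(g-t+1)},
$$
which is the term $l=j$.

If $g\ge2(t-1)$, then $g-t+1\ge t-1\ge p$. So every exponent of $\delta_u$ in the induction hypothesis for $\mathbb P_{j+1}(g,t)$ equals $1$, and (14) follows in this case too.

Insert (14) in (12). For the $l$th term, apply Lemma 2.7 with $b=n-g$ and $c=g-t+l-j+1\ge l-j+1$. Up to a constant, its contribution is at most
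$$
A_{j+1,l}\,R_j^{1-\beta(l-j+1)}\,\delta^{\beta(n-t+l-j+1)}=A_{j,l}\,\delta^{\beta(n-t+l-j+1)}.
$$
For the term $D\delta_u$, take $c=d$. Since $\beta(d)=1$, its contribution is $\lesssim D\delta$. This proves (11).

Given probability measures $\mu_1,\dots,\mu_d$ on $\Omega_0$, let $\nu$ be the average of these measures and the uniform measure. Then $\nu$ is strictly positive and $\mu_k\le(d+1)\nu$. The diagonal points contribute $\sum_z\nu(z)^{d/p}\le1$ to $\Phi(\mathbb P,\nu)$. From (2) and (11) we obtain
$$
\Gamma_p(\mathbb P)\lesssim D+\sum_{l=1}^sA_{1,l}.
\tag{15}
$$

**Step 6. The upper bounds.** For a large parameter $\lambda$, take $R_i=\lceil\lambda^{\rho_i}\rceil$. By (4), $A_{1,l}\lesssim\lambda$ for every $l$. It remains to choose $N$ and to control $D$.

In case (i), take $N=2$. Then $D=0$, and (8) gives $\log|\Omega_0|\gtrsim\lambda^{e_s}=\lambda^{q(d-1)}$.

In case (ii), $s=d-p+1$ and $\rho_s\ge1$ by Lemma 2.6. Take $N=2$ and lower $R_s$ to $\lceil\lambda\rceil$, which does not increase any $A_{1,l}$. Then $D\lesssim\lambda$ and $\log|\Omega_0|\gtrsim\lambda^{e_{d-p}+1}$.

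In case (iii), $p>2$, and Lemma 2.6 gives $\rho_s<1$ if $p$ is an integer. Fix $\eta>0$ with $d\eta\le\rho_s/p$, and also with $d\eta\le1-\rho_s$ if $p$ is an integer. Take $N=\lfloor\lambda^\eta\rfloor$. Then (10) holds, $D\lesssim\lambda$, and $\log|\Omega_0|\gtrsim\lambda^{e_{d-r}}\log\lambda$.

In all cases (15) gives $\Gamma_p(\mathbb P)\lesssim\lambda$. If $\lambda$ is a sufficiently large constant multiple of the order claimed in the theorem, then $|\Omega_0|\ge m$. Splitting the members as in Step 4 and applying Lemma 2.5 produces a tensor partition with exactly $m$ members and loss $\lesssim\lambda$. □

For $p=2$ we have $e_j=2j$, which gives the following statement for the usual spectral and nuclear norms.

**Corollary 3.2** *Let $p=2$, $d\ge2$ and $m\ge16$. If (1) holds for all tensors under some arbitrary partition with $m$ members, then $C\gtrsim(\log m)^{1/(2d-3)}$. For suitable dimensions, there is a tensor partition with $m$ members for which (1) holds with $C\lesssim(\log m)^{1/(2d-3)}$.*

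## 4 Discussions and consequences

We begin by writing out the construction in its simplest case with two scales.

**Example 4.1** Let $d=3$, $p=2$ and $\lambda\in\mathbb N$. An index is a word of $\lambda^2$ letters, and each letter is a binary string of length $\lambda$. Every diagonal entry is a member on its own. For any other entry, let $u$ be the longest common prefix of its three indices, counted in whole letters, and look at the next three letters.

- If two of them equal $a$, the entry lies in $[ua]\times[ua]\times([u]\setminus[ua])$, up to the order of the modes.
- If they are distinct, let $v$ be the longest binary prefix shared by two of them. Reading indices as binary strings, the entry lies in $[uv0]\times[uv1]\times([u]\setminus[uv])$, up to the order of the modes.

This partition has at least $2^{\lambda^3}$ members, and its loss is $O(\lambda)$ by (15).

We next compare the four classes in Definition 2.1. A modal partition has loss exactly $m^{1/q}$, since some product measure gives each member mass $1/m$. For regular partitions, let $\gamma^{\mathrm{reg}}_{d,p}(m)$ denote the infimum in Definition 2.2 restricted to that class.

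**Theorem 4.2** *For $d\ge2$, $1<p<\infty$ and $m\ge2$,*
$$
\gamma^{\mathrm{reg}}_{d,p}(m)\asymp
\begin{cases}(\log m)^{1/q}&p<d,\\ \log m&p=d,\\ m^{1-d/p}&p>d.\end{cases}
$$
*If $d=2$ or $p\ge d$, then $\gamma_{d,p}(m)\asymp\gamma^{\mathrm{reg}}_{d,p}(m)$. Otherwise $\gamma_{d,p}(m)/\gamma^{\mathrm{reg}}_{d,p}(m)\to0$ as $m\to\infty$.*

*Proof* The lower bounds for $p=d$ and $p>d$ hold for arbitrary partitions, by (5) and by Lemma 2.4 with $k=d$, respectively.

Let $p<d$. The cuts of a regular partition form a binary tree with $m$ leaves, so some member $B$ has depth at least $\log_2m$. At least $(\log_2m)/d$ of the cuts leading to $B$ are in one mode $k$. A mode-$k$ fiber through $B$ meets every piece separated from $B$ by these cuts, and the pieces are disjoint unions of members. Lemma 2.4 gives $\Gamma_p(\mathbb P)^q\ge(\log_2m)/d$.

For the upper bounds, use the dyadic partition. Index each mode by $\{0,1\}^R$ with $R=\lceil\log_2m\rceil$. The members are the diagonal points and the boxes $[ua_1]\times\dots\times[ua_d]$, where $|u|<R$ and the bits $a_k$ are not all equal. This partition is regular and has at least $m$ members. For strictly positive $\nu$,
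$$
\Phi(\mathbb P,\nu)\le\sum_{|u|=R}\nu[u]^{d/p}+2^d\sum_{|u|<R}\nu[u]^{d/p}\delta(\nu_u)^{1/p}.
$$
By Lemma 2.7 with $(b,c,g)=(0,1,d)$, this is $\lesssim R^{1/q}$ for $p<d$ and $\lesssim R$ for $p=d$. For $p>d$, Hölder's inequality gives $\sum_{|u|=l}\nu[u]^{d/p}\le2^{l(1-d/p)}$, so the total is $\lesssim m^{1-d/p}$. Averaging the measures as in Step 5 and applying Lemma 2.5 gives the upper bounds.

The last two assertions follow by comparison with Theorem 3.1, using $e_1=q$ and the fact that $e_j$ is strictly increasing for $j\ge0$. □

Thus regular partitions always improve the order of the least loss over modal partitions. Tensor partitions improve it again exactly when $d\ge3$ and $p<d$. Arbitrary partitions never improve it further. Table 1 lists some values.

**Table 1** The order of $\gamma_{d,p}(m)$, where $L=\log m$ and $\Lambda=\log m/\log\log m$

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
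|---|---|---|---|---|
| $p=3/2$ | $L^{1/3}$ | $L^{1/6}$ | $L^{1/9}$ | $L^{1/12}$ |
| $p=2$ | $L$ | $L^{1/3}$ | $L^{1/5}$ | $L^{1/7}$ |
| $p=5/2$ | $m^{1/5}$ | $\Lambda^{3/5}$ | $\Lambda^{9/25}$ | $\Lambda^{27/110}$ |
| $p=3$ | $m^{1/3}$ | $L$ | $\Lambda^{4/9}$ | $L^{4/13}$ |
| $p=4$ | $m^{1/2}$ | $m^{1/4}$ | $L$ | $\Lambda^{9/16}$ |

Finally, Steps 1 and 2 do not require sides to be intervals. They therefore extend Tóth's lower bound for lines [10] to arbitrary partitions.

**Proposition 4.3** *In an arbitrary partition of order $d\ge2$ with $m$ members, some fiber meets at least $c_d(\log m)^{1/(d-1)}$ members, where $c_d>0$ depends only on $d$.*

*Proof* Suppose that every fiber meets at most $\kappa$ members. As in Step 3, the restriction to any $2$-slice has $\Gamma_2\le\kappa$. By (5), it has at most $K$ members with $\log K=O(\kappa)$. Run the procedure of Step 2 with $h=d-2$. The calls made directly by a given call return distinct members meeting one fiber, so $M_j\le\kappa^j$. Also $|\mathbb A|\le\kappa$. The record of answers thus has $O_d(\kappa^{d-1})$ bits, and $\log m=O_d(\kappa^{d-1})$. □
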